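# THE POISSON KERNEL AND THE GREEN FUNCTION OF LARGE BALLS IN SYMMETRIC SPACES OF NONCOMPACT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Poisson kernel and the Green function of geodesic balls in any Riemannian symmetric space of noncompact type, off the diagonal and uniformly in the radius. The logarithm of their ratio to the Newton kernel is given by a Euclidean variational problem for monotone paths in a flat, up to constant factors and a logarithm of the distance. The interior estimate of the Green function holds in all horoconvex domains with a corkscrew condition.

In every space of rank at least two, the Poisson kernel of a large ball of radius $R$ falls below its natural majorant by a factor whose logarithm is, at worst, of exact order $R^{1/5}$. There is no such loss in rank one. In the complex case we also estimate the $W$-invariant Poisson kernel off the diagonal, up to multiplicative constants.

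## 1 Introduction and notations

The Newton kernel $\mathcal N$ of a symmetric space $M=G/K$ of noncompact type, that is, the Green function of the whole space, was estimated by Anker and Ji [3]. Much less is known about domains in $M$. In rank one, Ancona's theory [2] applies, and there are formulas for balls and horoballs of real hyperbolic spaces [6, 7]. On flat complex symmetric spaces, the $W$-invariant Poisson kernel of a ball is an alternating sum, whose asymptotics and sharp estimates are in [9, 8]. Graczyk and Sawyer [9, Section 5.5] raised the problem of estimating the Poisson kernel in the curved complex case. To our knowledge, no two-sided estimate uniform in the radius was available in higher rank.

We treat this problem on all symmetric spaces of noncompact type, with no invariance assumption. Let $P_R$ be the Poisson kernel of a ball of radius $R$, let $\delta$ be the distance to the sphere, and let $L=d(x,y)\ge10$. The ratio
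$$Q_R(x,y)=\frac{P_R(x,y)}{(1\wedge\delta(x))\,\mathcal N(x,y)}$$
is bounded above, and the question is how small it can be. Our main results (Theorems 3.1 and 4.1) give, for all such pairs,
$$\log L+|\log Q_R(x,y)|\asymp\log L+\inf_{h\ge1,\ \gamma}\Big\{h+\int_0^L|\dot\gamma-v|^2\,ds+\int_0^L\frac{ds}{(h+\delta(\gamma))^2}\Big\},\tag{1}$$
and the analogous estimate for Green functions of a larger class of domains. Here $v$ is the direction of the geodesic from $x$ to $y$. The path $\gamma$ joins $x$ to $y$ in a flat, with velocity in the Weyl chamber of $v$ (see Definition 2.3).

Three regimes appear. If the geodesic goes to a depth comparable to its length, then $Q_R\asymp1$; this always happens in rank one. If $v$ stays away from the walls, then $Q_R$ decays at most polynomially in $L$. For geodesics that are both singular and nearly tangent to the sphere, the decay can be a stretched exponential. In rank at least two and for large $R$, Corollary 4.4 gives
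$$\exp(-CR^{1/5})\le\inf_{x,y}Q_R(x,y)\le\exp(-cR^{1/5}).$$
Formula (1) detects every superpolynomial loss and gives the order of its logarithm. It does not give the power of $L$ in the polynomial regime.

The functional in (1) resembles an Agmon distance for the Hardy weight $\delta^{-2}$. The competition between $h$ and $L/h^2$ is familiar from the decay $\exp(-t^{1/3})$ on solvable groups [1]. We use the horospherical decomposition of Brownian motion of Malliavin and Malliavin [14]. The main new step turns a trajectory that survives in the domain into a monotone path, by iterated projections onto the Weyl chamber. This is in the spirit of the Pitman transforms of [4], but it controls the distance to the boundary of an arbitrary horoconvex domain.

We now fix the notation; see [10] for background. The group $G$ is connected and semisimple with finite center, $\mathfrak g=\mathfrak k\oplus\mathfrak p$, and $M$ carries the metric of the Killing form, with base point $o$. Let $\mathfrak a\subset\mathfrak p$ be a Cartan subspace, identified with its dual, and let $r=\dim\mathfrak a$. We denote by $\Sigma^+$ the positive roots, by $\Sigma^{++}$ the indivisible ones and by $\alpha_1,\dots,\alpha_r$ the simple ones. The symbols $W$, $\mathfrak a^+$, $\rho$ and $N$ have their usual meaning.

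We write $Y\preceq Z$ when $Z-Y\in\overline{\mathfrak a^+}$. The vector $\omega$ is defined by $\alpha_i(\omega)=1$ for all $i$, and $\Pi$ is the nearest point projection of $\mathfrak a$ onto $\overline{\mathfrak a^+}$. The group $S=N\exp\mathfrak a$ acts simply transitively on $M$, and we write $z=ne^{a(z)}o$.

Any two points can be written $x=go$, $y=ge^Ho$ with a unique $H=H(x,y)\in\overline{\mathfrak a^+}$. Kostant's convexity theorem [13] says that
$$a(y)-a(x)\in\operatorname{conv}(W\cdot H(x,y)).\tag{2}$$
Put $L=|H|=d(x,y)$ and $F(x,y)=\langle\rho,H\rangle+|\rho|L$. Let $\phi_0(x,y)$ be the value at $e^H$ of the ground spherical function. For $L\ge1$ we have [3]
$$\mathcal N(x,y)\asymp L^{-\frac{r-1}2-|\Sigma^{++}|}\,\phi_0(x,y)\,e^{-|\rho|L},\qquad\phi_0(x,y)\asymp e^{-\langle\rho,H\rangle}\prod_{\alpha\in\Sigma^{++}}(1+\alpha(H)).\tag{3}$$
In particular,
$$cL^{-C}\le\mathcal N(x,y)\,e^{F(x,y)}\le CL^{-(r-1)/2}.\tag{4}$$
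Positive constants $c,C$, and those implicit in $\asymp$, depend only on $M$, and on the parameter $\kappa$ of Definition 2.1 when it is present.

Section 2 contains the definitions and four lemmas on Brownian motion with drift. Green functions are estimated in Section 3 and the Poisson kernel in Section 4. In Section 5 we return to the $W$-invariant kernel of [9] and show that it has only a polynomial loss. Two Euclidean lemmas are proved in Appendix A.

## 2 Horoconvex domains and Brownian motion

### 2.1 Definitions

We call *Busemann functions* the functions
$$b(z)=b(o)+\langle u,a(k^{-1}z)\rangle,\qquad k\in K,\quad u\in\overline{\mathfrak a^+},\quad|u|=1.$$
With this choice of sign they are concave along geodesics. They are 1-Lipschitz and form a $G$-invariant family.

**Definition 2.1.** A function $\delta:M\to\mathbf R$ is a *depth function* if for every $z$ there is a Busemann function $b\ge\delta$ with $b(z)=\delta(z)$. A nonempty set $D=\{\delta>0\}$ is then a *horoconvex domain*. It is *$\kappa$-thick*, where $0<\kappa\le1$, if it satisfies the following corkscrew condition: for all $x\in\overline D$ and all finite $h\in(0,\operatorname{diam}D]$, there is $x'$ with $d(x,x')\le h$ and $\delta(x')\ge\kappa h$.

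Depth functions are concave and 1-Lipschitz, and $\delta=d(\cdot,\partial D)$ on $D$. If $\delta$ is a depth function, so are $\delta(g\,\cdot)$ and $\delta+t$. We put $D_t=\{\delta+t>0\}$.

**Example 2.2.** A ball $B_R=B(z_0,R)$, with $\delta=R-d(z_0,\cdot)$, is horoconvex and $\frac12$-thick. A horoball is 1-thick. For any $W$-invariant norm on $\mathfrak a$, the sets $\{z:\|H(o,z)\|<R\}$ are horoconvex by (2), and they are thick uniformly in $R$ by concavity.

Let $x=go$ and $y=ge^Ho$ lie in $\overline D$, with $L=|H|\ge2$. We put $v=H/L$ and write $\delta(Y)$ for $\delta(ge^Yo)$ when $Y\in\mathfrak a$. If several flats contain $x$ and $y$, any one of them may be used.

**Definition 2.3.** A *monotone path* is an absolutely continuous map $\gamma:[0,L]\to\mathfrak a$ with $\gamma(0)=0$, $\gamma(L)=H$ and $\dot\gamma\in\overline{\mathfrak a^+}$ almost everywhere. We set
$$\mathcal E_D(x,y)=\log L+\inf\Big\{h+\int_0^L|\dot\gamma-v|^2\,ds+\int_0^L\frac{ds}{(h+\delta(\gamma))^2}\Big\},$$
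where the infimum is over $h\ge1$ and monotone paths with $h+\delta(\gamma)>0$ on $[0,L]$.

This is a convex minimization problem in Euclidean space. Monotone paths stay in the parallelepiped $\{0\preceq Y\preceq H\}$, a diamond in the terminology of [12].

Time reversal turns monotone paths from $x$ to $y$ into monotone paths from $y$ to $x$ in the same flat. Define $\mathcal E'_D$ like $\mathcal E_D$, but with the last integral restricted to $[0,L/2]$. Averaging two admissible pairs $(h,\gamma)$ and using the concavity of $\delta$ gives
$$\mathcal E_D(x,y)\le4\,\mathcal E'_D(x,y)+4\,\mathcal E'_D(y,x).\tag{5}$$

Let $\mathcal G_D$ be the positive Dirichlet Green function of $D$. For $\delta(x),\delta(y)\ge1$ and $L\ge2$, put
$$\Lambda_D(x,y)=\log L+\log\frac{\mathcal N(x,y)}{\mathcal G_D(x,y)}\ \ge\ \log L.$$
A geodesic between points of depth at least 1 stays at depth at least 1. Harnack's inequality therefore gives $\Lambda_D\le CL$. It also gives
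$$|\Lambda_D(x',y')-\Lambda_D(x,y)|\le C(1+h)\tag{6}$$
if $L\ge4$, $\delta(x'),\delta(y')\ge1$ and $d(x,x'),d(y,y')\le h\le L/4$.

### 2.2 Brownian motion with drift

In the proofs we translate $D$ so that $x=o$ and $y=e^Ho$. Let $(H_i)$ and $(E_j)$ be orthonormal bases of $\mathfrak a$ and $\mathfrak n$ for the metric of $S\simeq M$, the $E_j$ being root vectors. In terms of left invariant fields,
$$\Delta=\sum H_i^2+\sum E_j^2-2\rho.$$
The function $e_v(z)=\exp\langle\rho+|\rho|v,a(z)\rangle$ is harmonic.

Let $X_t=n_te^{a_t}$ be the diffusion on $S$ that starts at the identity and has generator $f\mapsto(2|\rho|e_v)^{-1}\Delta(e_vf)$. With $\sigma=|\rho|^{-1/2}$,
$$a_t=tv+\sigma\mathsf B_t,\qquad dn_t=\sigma\sum_jn_t\,\mathrm{Ad}(e^{a_t})E_j\circ d\beta^j_t,\tag{7}$$
where $\mathsf B$ and the $\beta^j$ are independent standard Brownian motions in $\mathfrak a$ and $\mathbf R$. The increments $X_s^{-1}X_t$ are independent and stationary. The density of $X_to$ is $e_v$ times a heat kernel. Thus it is positive, and for $t=1$ it is at most $Ce^{-c\,d(o,z)^2}$. All estimates below are uniform in the unit vector $v\in\overline{\mathfrak a^+}$.

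Suppose $\delta(y)\ge1$, and let $U_y$ be the closed ball of radius $1/2$ about $y$. We have $\mathcal G_D(\cdot,y)\asymp1$ on $\partial U_y$. Hence the diffusion started at $z\in D\setminus U_y$ satisfies
$$\mathbf P_z(\text{hit }U_y\text{ before leaving }D)\asymp\mathcal G_D(z,y)\,e_v(y)/e_v(z).\tag{8}$$
The same holds with $M$ and $\mathcal N$ in place of $D$ and $\mathcal G_D$.

Put $Y=H-a(z)$. By (2), $F(z,y)\ge\langle s_{\alpha_i}\rho+|\rho|v,Y\rangle$. Moreover $\rho-s_{\alpha_i}\rho$ is a positive multiple of $\alpha_i$. Together with (4), this yields
$$\mathbf P_z(\text{hit }U_y)\le Ce^{-ct}\qquad\text{if }\alpha_i(a(z)-H)\ge t\ge0\text{ for some }i.\tag{9}$$

We shall describe Busemann functions by representations. By the Cartan–Helgason theorem [10, Chap. V, Theorem 4.1], there are finite dimensional representations $V_1,\dots,V_r$ whose highest restricted weights $\mu_i$ are positive multiples of the fundamental weights. On $V_i$, the group $K$ is unitary and $\mathfrak p$ is Hermitian. A unit highest weight vector $e_i$ is fixed by $N$ and by the centralizer $K_0$ of $\mathfrak a$ in $K$. If $u=\sum u_i\mu_i$, then $0\le u_i\le C$ and
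$$b(go)=b(o)-\sum_iu_i\log\|g^{-1}ke_i\|.\tag{10}$$

**Lemma 2.4.** *For every depth function $\delta$ and every $Z\in\mathfrak a$, there is a unit vector $u'\in\mathfrak a$ such that*
$$\delta(e^{Z+Y}o)\le\delta(e^Zo)+\langle u',Y\rangle+C\qquad(Y\in\mathfrak a).$$

*Proof.* We may assume that $Z=0$ and that $\delta$ is the function (10). If $k$ lies in the Bruhat cell $NwK_0\exp(\mathfrak a)N$, then $\langle ke_i,we_i\rangle\ne0$ for all $i$. By compactness of $K$, we get $\max_w\min_i|\langle ke_i,we_i\rangle|\ge c$. For a maximizing $w$ we have $\|e^{-Y}ke_i\|\ge ce^{-\langle w\mu_i,Y\rangle}$. Take $u'=wu$. ∎

The next lemma is the key to the upper bound. After one random step, a point is hardly deeper than its projection onto the chamber.

**Lemma 2.5.** *Let $\delta$ be a depth function, let $z\in M$, and let $Z$ be either $a(z)$ or $\Pi a(z)$. Then*
$$\mathbf E\exp\big(c\,[\delta(X_1z)-\delta(e^Zo)]\big)\le C.$$

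*Proof.* We may replace $\delta$ by a Busemann function touching it at $e^Zo$. Write $z=go$ with $g=ne^Y\in S$. By (10), it suffices to prove that every nonzero $\xi\in V_i$ satisfies
$$\mathbf P\big(\|g^{-1}X_1^{-1}\xi\|\le e^{-t}\|e^{-Z}\xi\|\big)\le Ce^{-ct}\qquad(t\ge0).\tag{11}$$
Fix a compact neighbourhood $U$ of the identity in $S$. We first show that
$$\sup_{s\in U}\|g^{-1}s^{-1}\xi\|\ge c\,\|e^{-Z}\xi\|.\tag{12}$$

By analyticity, the operators $s^{-1}$, $s\in U$, span the same subspace of $\operatorname{End}V_i$ as the whole group $S$. This subspace is an algebra containing the action of $\mathfrak n$ and the weight projections. For each $T$ in it, $\|g^{-1}T\xi\|$ is at most $C_T$ times the left side of (12).

Choose a weight $\mu$ whose component $\xi_\mu$ satisfies $e^{-\mu(Z)}\|\xi_\mu\|\ge c\|e^{-Z}\xi\|$. By Lemma A.1,
$$Z=Y+\sum_{l\in I}c_l\alpha_l,\qquad c_l>0\text{ and }\alpha_l(Z)=0\text{ for }l\in I,$$
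with $I=\emptyset$ if $Z=Y$. Fix a nonzero root vector for each simple root $\alpha_l$. By $\mathfrak{sl}_2$ theory, it is injective on the weight spaces whose weight has negative scalar product with $\alpha_l$.

Starting from $\xi_\mu$, apply such root vectors, with $l\in I$, as long as one of these scalar products is negative. The procedure stops at a vector $T\xi$ of weight $\mu'$, where $\langle\mu',\alpha_l\rangle\ge0$ for all $l\in I$. Only finitely many operators $T$ can occur, so $\|T\xi\|\ge c\|\xi_\mu\|$. Also $\mu'(Y)\le\mu'(Z)=\mu(Z)$. The $\mu'$-component of $n^{-1}T\xi$ is $T\xi$, and therefore
$$\|g^{-1}T\xi\|\ge e^{-\mu'(Y)}\|T\xi\|\ge c\,e^{-\mu(Z)}\|\xi_\mu\|.$$
This proves (12).

Let $\varphi(s)$ be $\|g^{-1}s^{-1}\xi\|^2$ divided by its supremum on $U$. For $s=\exp(E)e^{Y'}$, use the coordinates $E\in\mathfrak n$ and $t_l=e^{\alpha_l(Y')/m}$. For suitable fixed integers $m,m'$, the function $q=(t_1\cdots t_r)^{m'}\varphi$ is a polynomial of bounded degree, and $\sup_Uq\ge c$. The Gaussian bound shows that $X_1$ has a bounded density in these coordinates.

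For $\lambda\ge1$, outside an event of probability $Ce^{-\lambda}$, the coordinates of $X_1$ lie in a cube $\mathcal Q\supset U$ of side $e^{C\lambda}$. The Remez inequality of [5] gives
$$\big|\{|q|\le\eta\sup\nolimits_{\mathcal Q}|q|\}\cap\mathcal Q\big|\le C\eta^{c}\,|\mathcal Q|\qquad(\eta>0),$$
with constants depending only on the dimension and on a bound for the degree. Hence
$$\mathbf P(\varphi(X_1)\le e^{-2t})\le Ce^{-\lambda}+Ce^{C\lambda-ct}.$$
For large $t$, take $\lambda$ to be a small multiple of $t$. With (12), this proves (11). ∎

**Lemma 2.6.** *Let $T\ge2$, $0\le t\le T$ and $Z\in\mathfrak a$. Condition on a path $(a_s)$ with $a_s\preceq Z$ for $s\le t$. Then, with conditional probability at least $1-T^{-2}$,*
$$d(X_so,e^Zo)\le|a_s-Z|+C\log T\qquad\text{for all }s\le t.$$

*Proof.* The process $\tilde n_s=e^{-Z}n_se^Z$ solves the equation in (7) with the bounded coefficients $\mathrm{Ad}(e^{a_s-Z})E_j$. The linear Itô equation for $\mathrm{Ad}(\tilde n_s)$ is strictly triangular, so its Picard iteration stops after a bounded number of steps. Doob's inequality gives
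$$\mathbf E\big[\sup\nolimits_{s\le t}\|\mathrm{Ad}(\tilde n_s)\|^2\mid a\big]\le CT^C.$$
We conclude by Chebyshev's inequality, since $d(n_se^Zo,e^Zo)=d(\tilde n_so,o)\le C\log\|\mathrm{Ad}(\tilde n_s)\|$. ∎

**Lemma 2.7.** *For every depth function $\delta$ and every $\tau\ge1$,*
$$\mathbf P\big(|\delta(X_\tau o)-\delta(o)|>\sqrt\tau\big)\ge c.$$

*Proof.* For bounded $\tau$, this follows from Lemma 2.4 and the positivity of the density. Let $\tau$ be large. With probability at least $3/4$ we have $|a_s-sv|\le C\sqrt\tau$ on $[0,\tau]$. Lemma 2.6, with $Z=\tau v+C'\sqrt\tau\,\omega$, then shows that $d(X_\tau o,e^{\tau v}o)\le C_1\sqrt\tau$ with probability at least $1/2$. This settles the case $\delta(e^{\tau v}o)>\delta(o)+(C_1+1)\sqrt\tau$.

In the other case, write $X_\tau=X_1X'$ with $X'$ independent of $X_1$. The vector $Y=a(X'o)$ is Gaussian, with mean $(\tau-1)v$ and covariance $\sigma^2(\tau-1)\mathrm{Id}$. By Lemma 2.4 at $Z=\tau v$, we have $\delta(e^Yo)\le\delta(o)-2\sqrt\tau$ with probability at least $c$. Given $X'$, Lemma 2.5 shows that $\delta(X_\tau o)<\delta(e^Yo)+\sqrt\tau$ with probability at least $1/2$. ∎

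## 3 Estimates of the Green function

### 3.1 The variational estimate

**Theorem 3.1.** *Let $D$ be a $\kappa$-thick horoconvex domain. If $\delta(x),\delta(y)\ge1$ and $L=d(x,y)\ge2$, then*
$$\log L+\log\frac{\mathcal N(x,y)}{\mathcal G_D(x,y)}\asymp\mathcal E_D(x,y).\tag{13}$$
*In particular, if $r\ge2$,*
$$c\,e^{-F(x,y)-C\mathcal E_D(x,y)}\le\mathcal G_D(x,y)\le C\,e^{-F(x,y)-c\,\mathcal E_D(x,y)}.\tag{14}$$
*The constants depend only on $M$ and $\kappa$.*

The proof rests on two propositions, valid in every horoconvex domain. Let $p$ be the probability that $X_to$ hits $U_y$ before leaving $D$, and put $A=\log(L/p)$. By (8) and (4), $|A-\Lambda_D|\le C\log L$. Both quantities are at least $\log L$, so
$$A\asymp\Lambda_D(x,y).$$

**Proposition 3.2.** *If $\delta(x),\delta(y)\ge1$ and $L\ge2$, then $\mathcal E_D(x,y)\le C\Lambda_D(x,y)$.*

*Proof.* By (5) and the symmetry of $\Lambda_D$, it suffices to prove $\mathcal E'_D(x,y)\le CA$. The geodesic gives $\mathcal E'_D\le CL$. We may therefore assume $A\le c_0L$ with $c_0$ small, and then $L$ is large.

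We start from the event that $U_y$ is hit before leaving $D$, which has probability $p=Le^{-A}$. We shall discard a bounded number of events of probability at most $Ce^{-A}$, so some trajectory will remain.

*Step 1: the Iwasawa component.* Hitting $U_y$ by time $L/2$ requires $\sigma|\mathsf B_s|\ge(L-1)/2$ for some $s\le L/2$. This has probability at most $Ce^{-cL}$, and we discard it. The remaining trajectories stay in $D$ during $[0,L/2]$ and hit $U_y$ later. By (9), the Markov property and $L\le e^A$, we may also assume that
$$a_s\preceq H+CA\,\omega\qquad\text{for all integers }0\le s\le L/2.\tag{15}$$

*Step 2: times of large depth.* Let $J$ be the largest integer with $2\cdot4^J\le L/2$; note that $J\le A$. For $1\le j\le J$, put $I_j=[4^j,2\cdot4^j]$. Let $m_j$ be the largest $m\in\{0,\dots,j\}$ such that $\delta(X_so)>2^m$ for some $s\in I_j\cap4^m\mathbf Z$, and let $s_j$ be the first such $s$. If there is no such $m$, put $m_j=0$ and $s_j=4^j$. Set $\nu_j=4^{j-m_j}$. A trajectory that stays in $D$ satisfies
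$$\delta(X_{s_j}o)\ge2^{m_j}-1.\tag{16}$$

Suppose that $m_j=m-1<j$ and that the trajectory stays in $D$ during $I_j$. Then the $\nu_j/4$ increments of $\delta$ along the grid $I_j\cap4^m\mathbf Z$ are all at most $2^m$ in absolute value. By Lemma 2.7, this has probability at most $(1-c)^{\nu_j/4}$, conditionally on the past at time $4^j$. Thus, for some $c'>0$,
$$\mathbf E\Big[\exp\Big(c'\sum_j\nu_j\Big);\ X_so\in D\text{ for }s\le L/2\Big]\le C^J.$$
We may therefore assume that
$$\sum_j\nu_j\le C_2A.\tag{17}$$
Given $m_j$, there are $\nu_j+1$ possible values of $s_j$. The number of sequences $(m_j,s_j)_j$ satisfying (17) is thus at most
$$e^{C_2A}\Big(\sum_{\nu\ge1}(\nu+1)e^{-\nu}\Big)^J\le e^{CA}.\tag{18}$$

*Step 3: iterated projections.* Fix one such sequence, regarded as deterministic, and put $s_0=0$. Note that $s_{k+1}-s_k\asymp4^k$. For $0\le k<J$, let
$$\xi_k=X_{s_k}^{-1}X_{s_k+1},\qquad g_k=X_{s_k+1}^{-1}X_{s_{k+1}},\qquad Y_k=a(g_ko).$$
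The $\xi_k$ and $g_k$ are independent, and each $\xi_k$ has the law of $X_1$. For $k<j\le J$, define
$$Z_{j,j}=0,\qquad Z_{k,j}=\Pi(Y_k+Z_{k+1,j}),\qquad Z_j=Z_{0,j}.$$

The points $q_k=X_{s_k}e^{Z_{k,j}}o$ lead from $q_0=e^{Z_j}o$ to $q_j=X_{s_j}o$. With $z=g_ke^{Z_{k+1,j}}o$, we have
$$q_{k+1}=X_{s_k}\xi_kz,\qquad q_k=X_{s_k}e^{\Pi a(z)}o.$$
Condition on all the $g_l$ and on $\xi_0,\dots,\xi_{k-1}$. This fixes $X_{s_k}$, $z$ and $q_0,\dots,q_k$. Lemma 2.5, applied to $\delta(X_{s_k}\cdot)$, bounds the conditional expectation of $\exp(c[\delta(q_{k+1})-\delta(q_k)])$ by $C$. Iterating,
$$\mathbf E\exp\big(c[\delta(X_{s_j}o)-\delta(Z_j)]\big)\le C^j.$$

Put $Y'_k=Y_k-(s_{k+1}-s_k)v$. By (7),
$$\mathbf E\exp\Big(c\sum_k\big(4^{-k}|Y'_k|^2+|a(\xi_ko)|\big)\Big)\le C^J.$$
Now use Chebyshev's inequality and (18). If $C_3$ is large, then outside an event of probability $e^{-A}$,
$$\delta(Z_j)\ge\delta(X_{s_j}o)-C_3A\quad(j\le J),\qquad\sum_k\big(4^{-k}|Y'_k|^2+|a(\xi_ko)|\big)\le C_3A\tag{19}$$
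for all the sequences at once. We fix a remaining trajectory, together with its own sequence $(m_j,s_j)$.

*Step 4: the monotone path.* We have $Z_{j,j+1}\succeq0=Z_{j,j}$, and $\Pi$ preserves the order by Lemma A.1. Hence
$$0=Z_0\preceq Z_1\preceq\dots\preceq Z_J.$$
Lemma A.1(ii), (15) and (19) give
$$\alpha_i(Z_j)\le\max_{0\le l\le j}\alpha_i(Y_0+\dots+Y_{l-1})\le\alpha_i(H)+CA.$$
The map $\Pi$ is 1-Lipschitz and fixes the ray $\mathbf R_+v$, so $|Z_j-s_jv|\le\sum_{k<j}|Y'_k|$. By Young's convolution inequality and (19),
$$\sum_j4^{-j}|Z_j-s_jv|^2\le CA.$$

Define $Z'_j$ by $\alpha_i(Z'_j)=\min(\alpha_i(Z_j),\alpha_i(H))$. These points increase with $j$ and satisfy
$$Z'_j\preceq H,\qquad|Z'_j-Z_j|\le CA,\qquad|Z'_j-s_jv|\le C|Z_j-s_jv|.$$
Let $\gamma$ be the polygonal path with $\gamma(s_j)=Z'_j$ and $\gamma(L)=H$. It is monotone, and $\int|\dot\gamma-v|^2\le CA$.

Put $m_0=0$ and $\nu_0=1$. By (16) and (19), there is $h\in[1,CA]$ with $h+\delta(Z'_j)\ge2^{m_j}$ for all $j$. By concavity, $h+\delta(\gamma)$ is positive on $[0,L]$. It is at least $\min(2^{m_j},2^{m_{j+1}})$ on $[s_j,s_{j+1}]$, and at least $2^{m_J-1}$ on $[s_J,L/2]$. Hence
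$$\int_0^{L/2}\frac{ds}{(h+\delta(\gamma))^2}\le C\sum_{j=0}^J\nu_j\le CA.\qquad∎$$

**Proposition 3.3.** *There are constants $C_*\ge1$ and $L_0$ with the following property. If $L\ge L_0$ and $\gamma$ is a monotone path with $\delta(\gamma)\ge C_*\log L$, then $\Lambda_D(x,y)\le CI$, where*
$$I=\log L+\int_0^L\big(|\dot\gamma-v|^2+\delta(\gamma)^{-2}\big)\,ds.$$

*Proof.* Consider the intervals $[4^j,2\cdot4^j]\subset[0,L/4]$, $j\ge0$, and their images under $s\mapsto L-s$. In each of them choose a time $s$ where $\delta(\gamma)$ is largest. If $\ell$ is the length of the interval, put
$$f(s)=\min\big(c_1\delta(\gamma(s)),\sqrt\ell\big),$$
where $c_1$ is a small constant and $C_*\ge1/c_1$. Put $f(0)=f(L)=1$.

Interpolate $f$ linearly between these times, and replace $\gamma$ by its linear interpolation between the same times. The new path is monotone, and $\int|\dot\gamma-v|^2$ has not increased. By concavity, $\delta(\gamma)\ge C_*\log L$ and $1\le f\le c_1\delta(\gamma)$ everywhere. The gaps on both sides of a chosen time are comparable to the corresponding $\ell$. Therefore
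$$\int_0^L(\dot f^2+f^{-2})\,ds\le CI.$$

Let $\psi=\gamma-(f-1)\omega$ and $\eta=1/\max_i|\alpha_i|$. By Lemma A.2, with probability at least $e^{-CI}$ we have $|a_s-\psi(s)|\le\eta f(s)$ for all $s\le L$. On this event,
$$a_s\preceq\gamma(s)+\omega,\qquad|a_s-\gamma(s)|\le Cf(s).$$

A monotone path has length at most $CL$. Divide $[0,L]$ at $O(L)$ times $t_k$, including $L$, so that $\gamma$ moves by at most 1 on each piece. Since $\gamma$ is monotone, Lemma 2.6 applies on $[0,t_k]$ with $Z=\gamma(t_k)+\omega$ and $T=L$. Thus, with conditional probability at least $1/2$,
$$d(X_so,e^{\gamma(s)}o)\le C\,(f(s)+\log L)\qquad(0\le s\le L).$$
This constant $C$ does not depend on $c_1$ or $C_*$. If $c_1$ is small and $C_*$ is large, the right side is at most $\delta(\gamma(s))/2$.

The trajectory then stays in $D$. Its endpoint $X_Lo$ has depth at least 1 and lies within $C\log L$ of $y$. By (8) and Harnack's inequality, it goes on to hit $U_y$ before leaving $D$ with probability at least $L^{-C}$. Hence $p\ge e^{-CI}$. ∎

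*Proof of Theorem 3.1.* Write $\mathcal E=\mathcal E_D(x,y)$. In view of Proposition 3.2, it remains to show $\Lambda_D\le C\mathcal E$, and we may assume that $L$ is large. The geodesic with $h=L^{1/3}$ gives $\mathcal E\le CL^{1/3}$.

Choose an admissible pair $(h,\gamma)$ of cost at most $\mathcal E$, and let $t=h+C_*\log L$. Proposition 3.3 in the enlarged domain $D_t$ gives $\Lambda_{D_t}(x,y)\le C\mathcal E$.

By thickness, there are points $x',y'$ with $\delta(x'),\delta(y')\ge4C_*\mathcal E$ that lie within $4C_*\mathcal E/\kappa\le L/4$ of $x,y$. By (6), $\Lambda_{D_t}(x',y')\le C\mathcal E$. Let $L'$ and $v'$ be the distance and the direction for this new pair. Proposition 3.2 in $D_t$ provides a number $h'\le C_4\mathcal E$ and a monotone path $\gamma'$ from $x'$ to $y'$ such that $h'+\delta(\gamma')>0$ and
$$\int_0^{L'}\big(|\dot\gamma'-v'|^2+(h'+\delta(\gamma'))^{-2}\big)\,ds\le C\mathcal E.$$

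Put $\lambda=\min(1/4,C_*/C_4)$ and $\gamma''(s)=\lambda\gamma'(s)+(1-\lambda)sv'$. This path is monotone. By concavity,
$$\delta(\gamma'')\ge\lambda\delta(\gamma')+3C_*\mathcal E\ge\lambda\,(h'+\delta(\gamma'))+2C_*\mathcal E.$$
Since $2\mathcal E\ge\log L'$, Proposition 3.3 now applies in $D$ itself and gives $\Lambda_D(x',y')\le C\mathcal E$. Another use of (6) proves (13). Finally, (14) follows from (13) and (4). ∎

**Remark 3.4.** The theorem shows that, up to constant factors, $\mathcal E_D(x,y)$ does not depend on the flat chosen through $x$ and $y$.

### 3.2 Transversal geodesics

When the geodesic goes deep into the domain, even the polynomial loss disappears.

**Proposition 3.5.** *Let $D$ be horoconvex, $\delta(x),\delta(y)\ge1$, $L\ge2$ and $0<\theta\le1$. If the midpoint of $[x,y]$ has depth at least $\theta L$, then*
$$c_\theta\,\mathcal N(x,y)\le\mathcal G_D(x,y)\le\mathcal N(x,y).$$

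*Proof.* Let $T$ be a large constant depending on $\theta$. By Harnack's inequality, we may assume $L\ge4T$ and move each endpoint by $T$ toward the other. Keep the notation $x,y,L$ for the new pair, and let $x_s$ be the geodesic joining them. Concavity gives
$$\delta(x_s)\ge2\theta\,(T+\min(s,L-s)).$$

Let $\delta(z)\le1$, and suppose that $\ell=d(x,z)\le d(z,y)$. Then $\ell\ge2\theta T-1$. Put $\chi=d(x,z)+d(z,y)-L$ and $s=\ell-\chi/2\in[0,L/2]$. The CAT(0) inequality gives
$$\theta^2s^2\le d(z,x_s)^2\le\Big(1-\frac sL\Big)\ell^2+\frac sL\,d(z,y)^2-s(L-s)\le2\chi\ell.$$
Either $\chi\ge\ell$ or $s\ge\ell/2$. In both cases $\chi\ge\theta^2\ell/8$.

The difference $\mathcal N(x,y)-\mathcal G_D(x,y)$ is the integral of $\mathcal N(\cdot,y)$ against the harmonic measure of $\partial D$ seen from $x$. Cover $\partial D$ by unit balls with 1-separated centers. Brownian motion from $x$ hits such a ball $B(z,1)$ with probability at most $C\mathcal N(x,z)$. By Harnack's inequality,
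$$\mathcal N(x,y)-\mathcal G_D(x,y)\le C\int_{\{\delta\le1\}}\mathcal N(x,z)\,\mathcal N(z,y)\,dz.$$
Where $d(x,z)\le d(z,y)$, we have $d(z,y)\ge L/2$. By (3), this part of the integral is at most
$$C\,\frac{\mathcal N(x,y)}{\phi_0(x,y)}\int_{d(x,z)\ge2\theta T-1}e^{-c\theta^2d(x,z)}\,\phi_0(x,z)\,\phi_0(z,y)\,dz.$$
Average over the stabilizer of $x$. By the functional equation of $\phi_0$, the last expression equals
$$C\,\mathcal N(x,y)\int_{d(x,z)\ge2\theta T-1}e^{-c\theta^2d(x,z)}\,\phi_0(x,z)^2\,dz.$$
This integral tends to 0 as $T\to\infty$, by (3). The other part is symmetric. For large $T$ we obtain $\mathcal G_D\ge\mathcal N/2$. ∎

## 4 The Poisson kernel of a ball

In this section $D=B_R=B(z_0,R)$ with $R\ge2$. We write $\mathcal E_R$ and $\mathcal G_R$ for $\mathcal E_D$ and $\mathcal G_D$. The Poisson kernel $P_R$ is taken with respect to the Riemannian area of the sphere. For $d(x,y)\le10$ the problem is local, and the classical estimate $P_R(x,y)\asymp\delta(x)\,d(x,y)^{-\dim M}$ applies.

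**Theorem 4.1.** *Let $x\in B_R$, $y\in\partial B_R$ and $L=d(x,y)\ge10$.*

1. *We have $Q_R(x,y)\le C$ and $\log L+|\log Q_R(x,y)|\asymp\mathcal E_R(x,y)$.*
2. *If $r\ge2$, then*
$$c\,e^{-F(x,y)-C\mathcal E_R(x,y)}\le\frac{P_R(x,y)}{1\wedge\delta(x)}\le C\,e^{-F(x,y)-c\,\mathcal E_R(x,y)}.$$
3. *If the midpoint of $[x,y]$ has depth at least $\theta L$, with $\theta>0$, then $Q_R(x,y)\ge c_\theta$. In rank one, $Q_R\asymp1$ for all pairs.*

*Proof.* The principal curvatures of spheres of radius at least 1 are bounded uniformly in the radius. The local boundary Harnack principle and Hopf's lemma therefore hold with uniform constants.

Let $y_1$ be the point of depth 1 on the radius through $y$. Define $x_1$ in the same way if $\delta(x)<1$, and put $x_1=x$ otherwise. Since $P_R$ is the inner normal derivative of $\mathcal G_R$, we get
$$P_R(x,y)\asymp(1\wedge\delta(x))\,\mathcal G_R(x_1,y_1),\qquad Q_R(x,y)\asymp\frac{\mathcal G_R(x_1,y_1)}{\mathcal N(x_1,y_1)}.$$
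The definition gives $\mathcal E_{R+1}\le\mathcal E_R\le\mathcal E_{R+1}+1$. Theorem 3.1 and (6), applied in $B_{R+1}$, then show that $\mathcal E_R(x,y)\asymp\mathcal E_R(x_1,y_1)$, for any choice of the flats. Parts 1 and 2 now follow from Theorem 3.1.

Part 3 follows from Proposition 3.5. In rank one, triangles are thin, so the midpoint of $[x_1,y_1]$ always has depth at least $\max(1,L/2-C)$. ∎

We now evaluate the variational problem. With the convention $1/0=\infty$, put
$$\varepsilon=\min_i\alpha_i(v),\qquad\Psi(L,\theta,\eta)=\min\Big\{L^{1/3},\ \theta^{-1/2},\ \frac L{\eta^2},\ \frac1{\theta\eta}\Big\}.$$

**Lemma 4.2.** *Let $D$ be a $\kappa$-thick horoconvex domain, $x,y\in\overline D$, $L\ge2$ and $\theta,\eta\ge0$.*

1. *If $\delta(x),\delta(y)\ge\eta$ and $\delta(H/2)\ge\theta L$, then $\mathcal E_D\le C(\log L+\Psi(L,\theta,\eta))$.*
2. *If $\delta(Y)\le\eta+\theta\langle Y,v\rangle$ whenever $0\preceq Y\preceq H$, then $\mathcal E_D\ge c\,\Psi(L,\theta,\eta)$.*
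3. *We always have $\mathcal E_D\le C(\log L+\varepsilon^{-1/2})$.*

*Proof.* Separating the cases $h\ge\eta$ and $h\le\eta$, one checks that
$$\inf_{h\ge1}\Big\{h+\min\Big(\frac L{(h+\eta)^2},\frac1{\theta(h+\eta)}\Big)\Big\}\asymp1+\Psi(L,\theta,\eta).\tag{20}$$

(1) By concavity, $\delta(sv)\ge\max(\eta,2\theta\min(s,L-s))$. Use the geodesic and (20).

(2) Let $(h,\gamma)$ be admissible. The function $\zeta=\langle\gamma,v\rangle$ increases from $0$ to $L$, and $\dot\zeta\le2+|\dot\gamma-v|^2$. Since $h\ge1$, a change of variable gives
$$\int_0^L\frac{d\zeta}{(h+\eta+\theta\zeta)^2}\le2\int_0^L\frac{ds}{(h+\delta(\gamma))^2}+\int_0^L|\dot\gamma-v|^2\,ds.$$
The left side is comparable to the minimum in (20).

(3) We may assume $\varepsilon>0$ and $L\ge4/\kappa$. Let $\varrho(\tau)=c_2\min(\varepsilon\tau,\sqrt\tau)$ with $c_2$ small. Fix $\tau=2^j\le\kappa L/4$, $j\ge0$, and write $\varrho=\varrho(\tau)$. By thickness, there is a point $ne^Yo$ within $\varrho$ of $o$ whose depth is at least $\kappa\varrho$. Then $|Y|\le\varrho$ and $|\log n|\le Ce^{C\varrho}$.

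The ray $ne^{Y+tv}o$ is asymptotic to $e^{tv}o$, so it stays within $\varrho$ of it. Its depth at $t=L$ is thus at least $-\varrho$. By concavity, its depth at $t=\tau$ is at least $\kappa\varrho/2$. Put $Z_\tau=Y+\tau v$. If $c_2$ is small, then
$$d(ne^{Z_\tau}o,e^{Z_\tau}o)\le C\,|\mathrm{Ad}(e^{-Z_\tau})\log n|\le Ce^{C\varrho-\varepsilon\tau}\le C_5.$$
Hence $\delta(Z_\tau)\ge\kappa\varrho(\tau)/2-C_5$.

Let $\gamma$ be the polygonal path from $0$ to $H$ with $\gamma(\tau)=Z_\tau$ at these dyadic times. It is monotone, because $|Z_\tau-\tau v|\le c_2\varepsilon\tau$. It satisfies $\int|\dot\gamma-v|^2\le C\log L$, because $|Z_\tau-\tau v|\le\sqrt\tau$. For $h\ge2C_5+1$, the function $h+\delta(\gamma(s))$ is positive on $[0,L]$ and at least $c(h+\varrho(s))$ on $[0,L/2]$. So
$$\mathcal E'_D(x,y)\le C\Big(\log L+h+\frac1{\varepsilon h}\Big).$$
Take $h\asymp\varepsilon^{-1/2}$. The reversed pair has the same $\varepsilon$, so (5) ends the proof. ∎

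**Theorem 4.3.** *For all $x,y\in\overline{B_R}$ with $L\ge2$,*
$$\mathcal E_R(x,y)\le C\Big(\log L+\min\big\{L^{1/3},\ (R/L)^{1/2},\ \varepsilon^{-1/2}\big\}\Big).\tag{21}$$
*Suppose moreover that $r\ge2$, that $\delta(x),\delta(y)\le1$, and that $x,y,z_0$ lie in a common flat. If $r=2$, or if $H(x,y)$ lies on an edge of the Weyl chamber, then the two sides of (21) are comparable.*

*Proof.* By the CAT(0) inequality, the midpoint of $[x,y]$ has depth at least $L^2/(8R)$. Lemma 4.2(1) with $\theta=L/(8R)$ and Lemma 4.2(3) give (21).

For the converse we work in the common flat, as Remark 3.4, applied in $B_{R+1}$, allows. If $\delta(x),\delta(y)\le\eta\le R/2$, Euclidean geometry gives
$$\delta(sv)\le\eta+2sL/R\qquad(0\le s\le L).\tag{22}$$
If $H$ lies on an edge, then $\varepsilon=0$ and $\{0\preceq Y\preceq H\}$ is the segment $[0,H]$. Lemma 4.2(2) applies with $\eta=1$ and $\theta=2L/R$.

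If $r=2$, this set is a parallelogram. Write $Y=\zeta v+\chi v^\perp$, where the unit normal $v^\perp$ points to the side of $z_0$. Then $\delta(Y)\le\delta(\zeta v)+\max(\chi,0)$. The half $\{\chi\ge0\}$ of the parallelogram is a triangle with base $[0,H]$, and its base angles are the angles between $v$ and the two walls. After exchanging $x$ and $y$ if necessary, we have $\chi\le C\varepsilon\zeta$ on it. Apply Lemma 4.2(2) with $\eta=1$ and $\theta=2L/R+C\varepsilon$. ∎

**Corollary 4.4.** *Let $r\ge2$ and let $R$ be large enough. Then*
$$\sup\Big\{\log\frac1{Q_R(x,y)}:\ x\in B_R,\ y\in\partial B_R,\ d(x,y)\ge10\Big\}\asymp R^{1/5}.$$
*Moreover, for $1\le\eta\le R/2$,*
$$\log R+\sup_{\substack{\delta(x),\delta(y)\ge\eta\\ d(x,y)\ge2}}\log\frac{\mathcal N(x,y)}{\mathcal G_R(x,y)}\ \asymp\ \log R+\min\Big\{R^{1/5},\ \Big(\frac R{\eta^3}\Big)^{1/2}\Big\}.$$

*Proof.* For every $L$,
$$\min\big\{L^{1/3},(R/L)^{1/2}\big\}\le R^{1/5},\qquad\min\Big\{\frac L{\eta^2},\frac R{L\eta}\Big\}\le\Big(\frac R{\eta^3}\Big)^{1/2}.$$
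The upper bounds follow from Lemma 4.2(1) with $\theta=L/(8R)$, together with Theorems 3.1 and 4.1.

For the lower bounds, take a chord $[x,y]$ in a maximal flat through $z_0$, parallel to an edge of a chamber. For the first statement choose $\delta(x)=1$, $\delta(y)=0$ and $L=R^{3/5}$. For the second choose $\delta(x)=\delta(y)=\eta$ and $L=\max(R^{3/5},\sqrt{R\eta})$. Such chords exist because $r\ge2$. In both cases (22) and Lemma 4.2(2) give the required bound on $\mathcal E_R$. ∎

**Remark 4.5.** The exponent can be read from (1). Along an edge of the chamber, a monotone path cannot leave the geodesic, so extra depth $h$ has a cost linear in $h$. Confinement then costs $L/h^2$ for a short chord and $R/(Lh)$ for a long one. The three terms balance when $L=R^{3/5}$ and $h=R^{1/5}$.

## 5 The $W$-invariant Poisson kernel in the complex case

Let $G$ be complex and $z_0=o$. Up to normalization, the $W$-invariant kernels considered in [9] are
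$$P^W_R(Y,Z)=\int_KP_R(e^Yo,ke^Zo)\,dk,\qquad\mathcal N^W(Y,Z)=\int_K\mathcal N(e^Yo,ke^Zo)\,dk.$$
Averaging over $K$ removes the stretched exponential loss. We deduce this from the Euclidean estimate of Małecki and Serafin [15] and an alternating sum formula.

**Theorem 5.1.** *Let $G$ be complex and $R\ge1$. Let $Y,Z\in\overline{\mathfrak a^+}$ satisfy $|Z|=R$, $\delta=R-|Y|>0$ and $L=|Y-Z|\ge1$. Then*
$$P^W_R(Y,Z)\asymp\Theta(L)\,\mathcal N^W(Y,Z),\qquad\text{where}\quad\Theta(\ell)=\frac\delta\ell+\frac\ell R\Big(1\wedge\frac{\delta\ell}R\Big).$$

*Proof.* Put $\mathcal J=\prod_{\alpha>0}(\sinh\alpha)/\alpha$. The Jacobian of the exponential map is $\mathcal J^2$, and on $K$-invariant functions $\Delta=\mathcal J^{-1}(\Delta_{\mathfrak p}-|\rho|^2)\mathcal J$; see [10, Chap. II] and [9]. Hence $P^W_R$ and $\mathcal N^W$ are the $K$-averages of the corresponding Euclidean kernels $P^{\mathfrak p}_R$ and $\mathcal N^{\mathfrak p}$ of $\Delta_{\mathfrak p}-|\rho|^2$, divided by $\mathcal J(Y)\mathcal J(Z)$.

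Let $g_t(\ell)$ be the heat kernel of $\mathfrak p$ at distance $\ell$. For fixed $j$ and $\ell\ge1$, the asymptotics of Macdonald functions give
$$\int_0^\infty t^je^{-|\rho|^2t}g_t(\ell)\,dt\asymp\ell^j\,\mathcal N^{\mathfrak p}(\ell).\tag{23}$$
Consider the joint density of the exit time and place from the Euclidean ball, starting at $Y$, at a boundary point at distance $\ell$. By [15, Corollary 2] and scaling, for any fixed $T$ and $t\le TR^2$ it is comparable to
$$\Big[\frac\delta t+\frac{\ell^2}{Rt}\Big(1\wedge\frac{\delta\ell^2}{Rt}\Big)\Big]\,g_t(\ell).$$
By [15, Corollary 1], the upper bound holds for all $t$. Integrate against $e^{-|\rho|^2t}dt$. By (23), the times $t\asymp\ell$ carry a fixed proportion of $\mathcal N^{\mathfrak p}(\ell)$, and we obtain $P^{\mathfrak p}_R\asymp\Theta(\ell)\,\mathcal N^{\mathfrak p}(\ell)$.

Let $\ell_k=|Y-\mathrm{Ad}(k)Z|$, so that $\ell_k\ge L$ and
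$$L/\ell_k\le\Theta(\ell_k)/\Theta(L)\le(\ell_k/L)^2.$$
It therefore suffices to prove $\int\ell_k^2\,d\mu\le CL^2$, where $\mu$ is the probability measure on $K$ proportional to $\mathcal N^{\mathfrak p}(\ell_k)\,dk$.

For regular $Y,Z$, Harish-Chandra's formula (see [9, Proposition 2.7]) gives
$$\Phi(t):=\int_Ke^{-\frac{\ell_k^2-L^2}{4t}}dk=\frac{c\,t^{|\Sigma^+|}}{\prod_{\alpha>0}\alpha(Y)\alpha(Z)}\sum_{w\in W}\det(w)\,e^{-\frac{|Y-wZ|^2-L^2}{4t}}.$$
By the reflection principle, the sum is the probability that a Brownian bridge of duration $t$ from $Y$ to $Z$ stays in $\mathfrak a^+$. By scaling and the convexity of $\mathfrak a^+$, it is nonincreasing in $t$. So $\Phi(2t)\le2^{|\Sigma^+|}\Phi(t)$, and this extends to singular $Y,Z$ by continuity. Jensen's inequality then gives
$$\int_K\ell_k^2\,g_t(\ell_k)\,dk\le(L^2+Ct)\int_Kg_t(\ell_k)\,dk.$$
Integrating against $e^{-|\rho|^2t}dt$ and using (23), we get $\int\ell_k^2\,d\mu\le L^2+C\int\ell_k\,d\mu$. Since $L\ge1$, the required bound follows. ∎

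## Appendix A. Two Euclidean lemmas

Part (iii) of the first lemma is a case of a theorem of Isac and Németh [11].

**Lemma A.1.** *The projection $\Pi$ has the following properties.*

(i) *$\Pi Y=Y+\sum_lc_l\alpha_l$ with $c_l\ge0$, and $\alpha_l(\Pi Y)=0$ whenever $c_l>0$.*

(ii) *$\alpha_i(\Pi Y)\le\max(0,\alpha_i(Y))$ for all $i$.*

(iii) *If $Y\preceq Y'$, then $\Pi Y\preceq\Pi Y'$.*

*Proof.* Part (i) is the optimality condition for a projection onto a polyhedral cone. Part (ii) follows from it, since $\langle\alpha_i,\alpha_l\rangle\le0$ for $i\ne l$.

For (iii), let $c'_l$ be the coefficients for $Y'$. Put $U=\sum(c'_l-c_l)_+\alpha_l$ and $U'=\sum(c_l-c'_l)_+\alpha_l$, so that
$$\Pi Y'-\Pi Y=Y'-Y+U-U'.$$
By (i), the left side has nonpositive scalar product with $U$. The scalar product of the right side with $U$ is at least $|U|^2$. Hence $U=0$.

If $c_i>0$, then $\alpha_i(\Pi Y)=0\le\alpha_i(\Pi Y')$. If $c_i=0$, then $\alpha_i(U')\le0$, and again $\alpha_i(\Pi Y'-\Pi Y)\ge0$. ∎

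The second lemma is a classical estimate for moving boundaries, in the style of Novikov [16].

**Lemma A.2.** *Let $\eta>0$. Let $f\ge1$ be continuous and piecewise linear on $[0,L]$, and let $\psi:[0,L]\to\mathfrak a$ be absolutely continuous with $\psi(0)=0$. Then*
$$\mathbf P\big(|a_s-\psi(s)|\le\eta f(s)\text{ for all }s\le L\big)\ge\exp\Big(-C_\eta-C_\eta\int_0^L\big(|\dot\psi-v|^2+\dot f^2+f^{-2}\big)\,ds\Big).$$

*Proof.* Let $\mathcal T$ be the set of paths bounded in norm by $\eta f/\sigma$. It is symmetric, so the Cameron–Martin formula and Jensen's inequality bound our probability below by
$$\mathbf P(\mathsf B\in\mathcal T)\,\exp\Big(-\frac1{2\sigma^2}\int|\dot\psi-v|^2\Big).$$
Put $V_s=f(s)\int_0^sf^{-1}\,d\mathsf B$. Then $V/f$ is a Brownian motion with clock $\int f^{-2}$, so $\mathbf P(V\in\mathcal T)\ge\exp(-C_\eta-C_\eta\int f^{-2})$. Also $dV=d\mathsf B+(\dot f/f)V\,ds$, and this drift is at most $\eta|\dot f|/\sigma$ until $V$ leaves the tube. Girsanov's theorem and the Cauchy–Schwarz inequality give
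$$\mathbf P(V\in\mathcal T)^2\le\mathbf P(\mathsf B\in\mathcal T)\,\exp\Big(C_\eta\int\dot f^2\Big).\qquad∎$$
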